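# Sparse Graph Clustering: model free guarantees down to the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We say that a clustering of a sparse graph *fits* a Stochastic Block Model (SBM) when its labeled neighborhoods occur with the frequencies that the model predicts. Nothing is assumed about how the graph arose. Suppose that some clustering fits a model, and that the graph passes a semidefinite test which excludes non-backtracking outliers beyond those of the model. Consider any competing model whose clusters are distinguished by its eigenvectors above the Kesten–Stigum threshold. We prove that it can fit only if it merges clusters of the first model. Moreover, every clustering that fits it lies at a prescribed distance from one of finitely many centers, computable in polynomial time. We also prove a negative guarantee, which needs no test. For two symmetric clusters the two results meet. At or below the threshold no guarantee is possible. Above it, on graphs that pass the test, the best guarantee equals the Bayes error of the model. SBM graphs pass with high probability. Our results are for fixed models, and the tolerances in the main theorem are not explicit.

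## 1 Introduction: the price of not trusting the model

The SBM with constant average degree is understood very precisely. For two symmetric clusters, recovery is possible exactly above the Kesten–Stigum (KS) threshold [12, 15, 17], and the optimal error is known [16, 22]. These results assume that the graph was sampled from the model.

Wan and Meilă [20] proposed to replace this assumption by a deterministic implication. If one clustering fits the graph, and a checkable condition holds, then all clusterings that fit are close together. Their bounds need a residual that is small compared with an eigengap, and hence a strong signal. They asked whether sharp thresholds can be reached in this way, and whether one can also give *negative* guarantees, which show that a clustering is not unique.

The thresholds they mention concern exact recovery [1]. We study their questions at constant degree. There, any clustering that fits has distant rivals, so the problem is to locate the whole set of clusterings that fit.

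For two symmetric clusters, we find that dropping the sampling assumption costs nothing in threshold or in accuracy, once the graph passes an eigengap test. For general models, a competing clustering may bring its own parameters and its own number of clusters. We determine which competitors can fit, among those whose clusters are distinguished above the KS threshold.

## 2 Background: non-backtracking walks, block models and their trees

**Graphs and clusterings.** Let $G$ be a graph on $n$ nodes. Its *non-backtracking matrix* $B$ acts on functions of the directed edges by
$$(Bu)(i\to j)=\sum_{l\sim j,\ l\ne i}u(j\to l).$$
A clustering is a map $x:[n]\to[K]$. The distance $\mathrm{dist}(x,y)$ is the fraction of nodes where $x$ and $y$ differ, minimized over renamings of the clusters. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_4$ for the entrywise 4-norm.

**Block models.** A model $\mathcal M=(\pi,Q)$ consists of a positive probability vector $\pi$ on $[K]$ and a symmetric matrix $Q$ with positive entries. The SBM draws labels independently from $\pi$, and joins $i,j$ with probability $Q_{x_ix_j}/n$.

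Let $M=Q\,\mathrm{diag}(\pi)$, and let $d$ be its largest eigenvalue. The local limit of the SBM is a labeled tree $(T,x)$ [5]. Its root $o$ has a label drawn from $\pi$, and a node with label $k$ has Poisson$(M_{kl})$ children with label $l$. For a function $g$ of a directed edge we write $\langle g\rangle=\mathbb E\sum_{j\sim o}g(o\to j)$.

An eigenvalue $\mu$ of $M$ is *supercritical* if $\mu^2>d$. This is the KS condition [10]. Let $m$ count these eigenvalues with multiplicity. Collect them in a diagonal matrix $\Theta$, and collect independent eigenvectors in a $K\times m$ matrix $F$, so that $MF=F\Theta$. We call $\mathcal M$ **separated** if $d>1$ and the rows $F_k$ are distinct. Every symmetric SBM above the KS threshold is separated.

**Scores.** For a clustering $x$ of any graph, put
$$U^0(i\to j)=F_{x_j},\qquad U^a=B^aU^0\Theta^{-a}.\tag{1}$$

**Proposition 1.** *Let $d>1$. On the tree, $U^a$ converges almost surely, and in every $L^p$ for $\langle\cdot\rangle$, to a limit $U$. It satisfies $BU=U\Theta$ and $\mathbb E[U(o\to j)\mid x_j=k]=F_k$. The number of nodes at distance $a$ from $o$ has second moment $O(d^{2a})$.*

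All proofs are in the Supplement. Two error rates will appear.

- $e(\mathcal M)$ is the least probability of error in guessing $x_o$ from $(T,U)$.
- $e_*(\mathcal M)$ is the limit, as $L\to\infty$, of the least error given $T$ and all labels at distance at least $L$ from $o$.

Since $U$ is determined by $T$ and the distant labels, $e_*\le e$.

**Lumpings.** Let $P$ be a partition of $[K]$, with indicator matrix $Z$. It is a *lumping* if $MZ=ZM_P$ for some matrix $M_P$. This is the analogue, for $M$, of the equation defining the Preference Frame Model [19]. Merging labels along $P$ then gives the tree of a model $\mathcal M_P$, with proportions $Z^T\pi$, mean matrix $M_P$, and the same $d$. If $F_P$ holds its supercritical eigenvectors, there is a unique matrix $\Gamma_P$ with $F\Gamma_P=ZF_P$.

## 3 Main theorems: blueprint, positive and negative guarantees

The blueprint of [20] requires a measure of fit and an eigengap condition. We measure fit locally, and state the eigengap condition for $B$. We add one ingredient, a *center* computed from the graph. The center itself need not fit the model.

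### 3.1 The positive guarantee

**Goodness of fit.** Let $\mathrm{fit}_R(x;\mathcal M)$ be the total variation distance between two laws of a labeled ball of radius $R$: the ball around a uniform node of $(G,x)$, and the ball around $o$ in $(T,x)$.

**Assumption 1 (Fit).** *Some clustering $x$ has $\mathrm{fit}_R(x;\mathcal M)\le\varepsilon$.*

**Assumption 2 (Eigengap).** *$G$ has an $(m,\gamma,\eta)$-certificate over a finite set $S\subset\mathbb R$. This is a matrix $0\preceq\Pi\preceq I$ with $\mathrm{tr}\,\Pi\le m$, together with diagonal matrices $\Lambda_\mu$ with $\|\Lambda_\mu\|\le\eta\sqrt n$, such that*
$$\Pi+\Lambda_\mu+\gamma^{-1}(B-\mu I)^T(B-\mu I)\succeq I\qquad\text{for all }\mu\in S.\tag{2}$$

Finding a certificate is a semidefinite program that involves no clustering. With $\Lambda_\mu=0$, it confines all near-eigenvectors with eigenvalue in $S$ to about $m$ dimensions. The term $\Lambda_\mu$ exempts vectors concentrated on few edges.

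**Constructing the centers.** Two ingredients are fixed in advance, and depend only on $\mathcal M$ and an accuracy $\delta$.

- A sequence $h_1,h_2,\dots$ of continuous functions of a rooted graph with marked edges, bounded by 1, that determines local weak convergence to $(T,U)$. Each vanishes unless the ball of some radius is one given finite tree.
- For each lumping $P$, a rule $\varphi_P$ that guesses the root label in $\mathcal M_P$ from the scores in a ball of fixed radius. It is almost surely continuous and has error at most $e(\mathcal M_P)+\delta/2$. The Supplement constructs such a rule.

> **Center Algorithm**
>
> **Input** $G$, a certificate $\Pi$, the model $\mathcal M$, an accuracy $\delta$, a precision $J$.
>
> **Output** A clustering $y_P$ for each lumping $P$.
>
> 1. Let $V$ hold the top $m$ eigenvectors of $\Pi$, scaled so that $V^TV=nI$.
> 2. Among the $m\times m$ matrices $O$ with entries in $J^{-1}\mathbb Z\cap[-J,J]$, minimize
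> $$\sum_{t\le J}2^{-t}\Big|\frac1n\sum_i h_t(G,i,VO)-\mathbb E\,h_t(T,o,U)\Big|.$$
> Put $\hat U=VO$.
> 3. Set $y_P(i)=\varphi_P(G,i,\hat U\Gamma_P)$.

For fixed $\mathcal M,\delta,J$, the running time is polynomial. The algorithm does not use the clustering in Assumption 1.

**Theorem 2 (Main result).** *Let $\mathcal M$ have $K$ clusters, $d>1$, and $m$ supercritical eigenvalues. Let $\mathcal M'$ be any separated model, with $K'$ clusters, and let $\delta>0$. There are $\eta>0$ and $J$ such that, for every $\gamma\in(0,\eta]$, there are $R$ and $\varepsilon>0$ with the following property.*

*Let $G$ be any graph satisfying Assumptions 1 and 2, where $S$ has a point within $\gamma$ of each supercritical eigenvalue of $\mathcal M$ and of $\mathcal M'$. Then for **every** clustering $x'$ with $\mathrm{fit}_R(x';\mathcal M')\le\varepsilon$ there is a lumping $P$ of $\mathcal M$ such that*

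1. *$\mathcal M'=\mathcal M_P$, up to the names of the clusters;*
2. *$|\mathrm{dist}(x',y_P)-e(\mathcal M')|\le\delta$.*

*In particular $K'\le K$. If $K'=K$, then $\mathcal M'=\mathcal M$ up to names, and the center is the same for all $x'$.*

Thus, when $\mathcal M$ is separated, the clusterings that fit it lie on a thin sphere of radius $e(\mathcal M)$ around one center. Any two are within $2e(\mathcal M)+2\delta$ of each other.

Part 1 has a converse: merging the clusters of $x$ along any lumping $P$ gives a clustering that fits $\mathcal M_P$. A single grid $S$ serves all competitors whose supercritical eigenvalues lie in its range.

The proof has three steps. First, a clustering that fits produces delocalized near-eigenvectors of $B$. Let $U^{a,\Delta}$ equal $U^a$ on each edge for which all nodes within distance $a+1$ of the head have degree at most $\Delta$. Let it be zero elsewhere. The *local law* of a marked graph is its law when rooted at a uniform node. Fix a metric for weak convergence of such laws.

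**Proposition 3.** *For $d>1$ there is $c=c(\mathcal M)$ with the following property. For every $\zeta>0$ there are $a,\Delta,R,\varepsilon$ such that, if $\mathrm{fit}_R(x;\mathcal M)\le\varepsilon$, then $U_x=U^{a,\Delta}$ satisfies*
$$\|U_x\|^2\le cn,\qquad\|U_x\|_4^4\le cn,\qquad\|BU_x-U_x\Theta\|^2\le\zeta n,$$
*and the local law of $(G,x,U_x)$ is within $\zeta$ of the law of $(T,x,U)$.*

Second, the certificate places these vectors near one subspace. This step replaces the Davis–Kahan theorem used in [20].

**Proposition 4.** *Under Assumption 2, let $\Pi_V$ project onto the columns of $V$. For all $u$ and all $\mu\in S$,*
$$\|u-\Pi_Vu\|^2\le(m+1)\big(\eta\sqrt n\,\|u\|_4^2+\gamma^{-1}\|(B-\mu I)u\|^2\big).$$

So the scores of $x'$ are nearly a linear image of $\hat U$. Third, such a linear relation can only come from merging clusters.

**Proposition 5.** *Let $\mathcal M$ have $d>1$ and let $\mathcal M'$ be separated. Suppose that, for some matrix $\Gamma$, the unlabeled marked trees $(T,U\Gamma)$ and $(T',U')$ have the same law. Then there is a surjection $\kappa:[K]\to[K']$ whose indicator matrix $Z$ satisfies*
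$$\pi'=Z^T\pi,\qquad MZ=ZM',\qquad F\Gamma=ZF'.$$

### 3.2 The negative guarantee

The following procedure produces rivals to a given clustering. Let $d_k=\sum_lM_{kl}$.

> **Resampling Round**
>
> 1. Every node draws an independent uniform number.
> 2. Each node $i$ whose number is smaller than those of all its neighbors redraws its label. It takes $k$ with probability proportional to $\pi_ke^{-d_k}\prod_{j\sim i}Q_{kx_j}$.

**Theorem 6.** *For every $\mathcal M$, $R$ and $\varepsilon,\delta>0$, there are $t,R'$ and $\varepsilon'>0$ with the following property. Let $G$ be any graph, let $\mathrm{fit}_{R'}(x;\mathcal M)\le\varepsilon'$, and let $y:[n]\to[K]$ be arbitrary. With probability at least $1-\delta$, running $t$ rounds from $x$ gives a clustering $x'$ with*
$$\mathrm{fit}_R(x';\mathcal M)\le\varepsilon\qquad\text{and}\qquad\mathrm{dist}(y,x')\ge e_*(\mathcal M)-\delta.$$

Taking $y=x$ shows that $x$ is not unique up to perturbations smaller than $e_*$. Since $y$ is arbitrary, no other center achieves a radius below $e_*$ either.

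## 4 Interpreting the results

### 4.1 The exact radius

The best guarantee that any method can give, at any computational cost, is
$$\mathrm{rad}_{R,\varepsilon}(G)=\min_y\ \max\{\mathrm{dist}(y,x):\ \mathrm{fit}_R(x;\mathcal M)\le\varepsilon\}.$$

**Corollary 7.** *Let $K=2$, $\pi=(\frac12,\frac12)$, $Q_{11}=Q_{22}=d+\mu$ and $Q_{12}=d-\mu$, with $|\mu|<d$. Let $G_n$ be any graphs that have clusterings $x_n$ with $\mathrm{fit}_R(x_n;\mathcal M)\to0$ for every $R$.*

1. *If $\mu^2\le d$, then $\mathrm{rad}_{R,\varepsilon}(G_n)\to\frac12$ for all $R$ and $\varepsilon>0$.*
2. *Let $\mu^2>d$. Suppose that for every $\eta>0$ there is $\gamma\le\eta$ such that, for all large $n$, $G_n$ has a $(2,\gamma,\eta)$-certificate over $\{d,\mu\}$. Then $e=e_*<\frac12$, and*
$$\lim_{R\to\infty,\ \varepsilon\to0}\ \limsup_n\,|\mathrm{rad}_{R,\varepsilon}(G_n)-e_*|=0.$$

Here $e_*$ is the least error that any estimator attains on graphs actually sampled from the model [16, 22].

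Part 2 also holds for the symmetric model with $K\ge3$ clusters and second eigenvalue $\mu$, provided that $\mu^2/d>1+C\max\{\mu/d,1/K\}\log K$. Here $C$ is the absolute constant of [8, Theorem 1]. One uses $(K,\gamma,\eta)$-certificates, and $\frac12$ becomes $1-1/K$.

### 4.2 Cluster validation with explicit constants

The tolerances in Theorem 2 come from compactness. For two clusters there is also a cruder bound in which everything is computed from the data. It involves no block model.

Label the clusters $\pm1$ and fix $\mu\ne0$, $a$ and $\Delta$. Let $u=U^{a,\Delta}$ be computed from $x$ with $F=(1,-1)^T$ and $\Theta=\mu$. Put $\psi_i=\sum_{j\sim i}u(i\to j)$ and $b=(\Delta/|\mu|)^a$.

**Proposition 8.** *Let $G$ have a $(1,\gamma,\eta)$-certificate over $\{\mu\}$. Suppose the laws of the labeled balls of radius $a+3$ under $x$ and $x'$ are within $\varepsilon$ in total variation. Put*
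$$\beta=2\eta\Big(\tfrac1n\|u\|_4^4+\varepsilon\Delta b^4\Big)^{1/2}+\frac2\gamma\Big(\tfrac1n\|(B-\mu I)u\|^2+\varepsilon\Delta(\Delta+|\mu|)^2b^2\Big).$$
*Then for all $t,D>0$,*
$$\mathrm{dist}(x',\mathrm{sign}\,\psi)\le\tfrac1n\#\{i:\ x_i\psi_i\le t\text{ or }\deg i>D\}+\varepsilon+\frac{D(5\beta+\varepsilon\Delta b^2)}{t^2}.$$

### 4.3 Sanity check and resilience

The assumptions hold under the model, arbitrarily close to the threshold, and they survive adversarial changes.

**Theorem 9.** *Let $(G,x)$ be sampled from $\mathcal M$, with $d>1$.*

1. *For all $R$ and $\varepsilon>0$ there is $\rho>0$ such that, with probability tending to 1, $\mathrm{fit}_R(x;\mathcal M)\le\varepsilon$ in every graph within $\rho n$ edge edits of $G$.*
2. *For every compact $\mathcal I\subset\{\mu\in\mathbb R:\mu^2>d\}$ and every $\eta>0$, there are $\gamma_0,\rho>0$ such that the following holds for all $\gamma\le\gamma_0$ and all finite $S\subset\mathcal I$. With probability tending to 1, every graph within $\rho n$ edge edits of $G$ has an $(m,\gamma,\eta)$-certificate over $S$.*

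The proof does not use the trace method. A delocalized near-eigenvector with $\mu^2>d$ can be rebuilt from a description of arbitrarily few bits per node. It therefore cannot adapt to a held-out set of edges, and this forces it to be a planted score.

### 4.4 Why the hypotheses are needed

Separation of $\mathcal M'$ cannot be dropped. Splitting each cluster at random gives a model with $2K$ clusters that fits equally well.

Assumption 2 cannot be dropped either. Take uniform labels $(\sigma,\sigma')\in\{\pm1\}^2$, and
$$Q_{(\sigma,\sigma'),(\omega,\omega')}=d(1+\lambda\sigma\omega)(1+\lambda\sigma'\omega'),\qquad0<\lambda<1.$$
Each coordinate is a lumping onto the symmetric two-cluster model with $\mu=d\lambda$. A sampled graph therefore has two clusterings that fit this model, at distance $\frac12-o(1)$. When $e<\frac14$, no center is within $e+o(1)$ of both. Applied to the four-cluster model, Theorem 2 returns a center for each.

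## 5 Related work

The framework is that of [20]. Meilă and Zhang [13] extend it to K-means and Normalized Cut through convex relaxations. We know of no earlier deterministic guarantee of this type that reaches the KS threshold, has an exact radius, or classifies the competing models.

Banks, Moore, Neeman and Netrapalli [4] show, by a first moment argument under the SBM, that all partitions with the right edge counts correlate with the truth when the signal is large enough. Banks, Mohanty and Raghavendra [3] use local statistics as constraints in a semidefinite program, for detection. Our notion of fit is a stronger version of theirs.

The scores (1) are the Kesten–Stigum martingales [10], and their relation to $B$ comes from [11, 5]. Improving a weak estimate by belief propagation is the method of [16]. Corollary 7 relies on the uniqueness theorem of Yu and Polyanskiy [22]. Proposition 5 uses the classical criterion for identifiability of finite mixtures [21].

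Weak recovery under edge edits is due to [6, 14]. Hopkins, Hua, Mohanty, Rajaraman and Steurer [9] recently obtained optimal robust recovery. They also work with vectors on directed edges and constant-depth walk scores, and start belief propagation from such scores. Theirs is the closest work to Theorem 9. We claim no priority for robust recovery of a planted clustering, which follows from Theorems 2 and 9. Our proof of Theorem 9 combines graph splitting, as in [1], with a sample compression argument. The fact that supercritical scores survive heavy noise also underlies [18].

## 6 Discussion

On a graph that passes the test, one clustering that fits determines all the separated models that fit. It also places every clustering for those models on one of finitely many spheres. For two symmetric clusters the radius cannot be improved.

Three limitations remain. Our notion of fit is demanding, since it forces most neighborhoods to be trees; only Proposition 8 avoids this. The tolerances in Theorem 2 are not explicit. Finally, when $e_*<e$, we only place the radius between these two values.

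## References

[1] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.

[2] D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.

[3] J. Banks, S. Mohanty and P. Raghavendra. Local statistics, semidefinite programming, and community detection. *SODA*, 2021.

[4] J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[5] C. Bordenave, M. Lelarge and L. Massoulié. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. *FOCS*, 2015.

[6] J. Ding, T. d'Orsi, R. Nasser and D. Steurer. Robust recovery for stochastic block models. *FOCS*, 2021.

[7] W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

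[8] Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.

[9] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

[10] H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

[11] F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová and P. Zhang. Spectral redemption in clustering sparse networks. *PNAS*, 2013.

[12] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[13] M. Meilă and H. Zhang. Distribution free optimality intervals for clustering. arXiv:2107.14442, 2021.

[14] S. Mohanty, P. Raghavendra and D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. arXiv:2402.13921, 2024.

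[15] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[16] E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.

[17] E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

[18] S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 2004.

[19] Y. Wan and M. Meilă. A class of network models recoverable by spectral clustering. *NIPS*, 2015.

[20] Y. Wan and M. Meilă. Graph clustering: block-models and model free results. *NIPS*, 2016.

[21] S. Yakowitz and J. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.*, 1968.

[22] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.

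## 7 Supplementary Material

We use three standard facts about locally convergent sequences of graphs with $n\to\infty$; see [2] for the first.

- **(L1)** Limits satisfy the mass transport principle. In particular, $\langle\cdot\rangle$ is invariant under reversing the edge.
- **(L2)** Only $o(n)$ nodes lie within a fixed distance of a set of $o(n)$ nodes. Hence changing the marks by $o(\sqrt n)$ in norm does not change the limit.
- **(L3)** Only $o(n^2)$ pairs of nodes lie within a fixed distance of each other. Hence averages of bounded local functions of independent auxiliary variables concentrate, by Chebyshev's inequality.

If $\mathrm{fit}_1\to0$ then $n\to\infty$, because the root degree in $T$ is unbounded.

**Proof of Proposition 1.** Let $Y^a=\mu^{-a}\sum_vf(x_v)$, summed over the nodes at depth $a$. Here either $Mf=\mu f$ with $\mu$ supercritical, or $(f,\mu)=(\mathbf 1,d)$. In both cases the means $\mu^{-a}M^af$ are bounded.

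Given root label $k$, the variable $Y^{a+1}$ is compound Poisson. Its $p$-th cumulant is
$$\mu^{-p}\sum_lM_{kl}\,\mathbb E[(Y^a)^p\mid x_o=l].$$
A $p$-th moment is the $p$-th cumulant plus a polynomial in lower cumulants. For $p\ge2$, the matrix $\mu^{-p}M$ has spectral radius $d/|\mu|^p<1$. By induction on $p$, all moments are bounded uniformly in $a$.

The second choice of $(f,\mu)$ gives the bound on the number of nodes. With the first choice, $Y^a$ is a martingale, so it converges almost surely and in every $L^p$, and its mean is preserved. This treats the edges pointing away from $o$. The identity $BU^a=U^{a+1}\Theta$ treats the other edges, and gives $BU=U\Theta$. □

**Proof of Proposition 3.** Group the terms of each of the three norms by the head $j$ of the edge. All terms vanish when $\deg j>\Delta$. So each norm, raised to the stated power and divided by $n$, is the average of a bounded function of a labeled ball. For fixed $a,\Delta$, these averages and the local law approach their tree values as $R\to\infty$ and $\varepsilon\to0$.

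On the tree, let $\Delta\to\infty$. By dominated convergence, $U^{a,\Delta}\to U^a$ and $BU^{a,\Delta}\to BU^a$ in $L^2$. Also $|U^{a,\Delta}|\le|U^a|$, which is bounded in $L^4$. Finally, as $a\to\infty$, we have $U^a\to U$ and $BU^a-U^a\Theta=(U^{a+1}-U^a)\Theta\to0$ in $L^2$. Choose $a$, then $\Delta$, then $R$ and $\varepsilon$. □

**Proof of Proposition 4.** The $(m+1)$-th eigenvalue of $\Pi$ is at most $m/(m+1)$. Hence $I-\Pi\succeq(I-\Pi_V)/(m+1)$. Apply (2) to $u$, and use $u^T\Lambda_\mu u\le\|\Lambda_\mu\|\,\|u\|_4^2$. □

**Proof of Proposition 5.** A *branch* consists of the subtree at a child $j$ of the root, with the marks on its outward edges, together with the *top mark* on $o\to j$. Let $\beta_l$ be the law of a branch of $(T,U\Gamma)$ given $x_j=l$. Given $x_o=k$, the branches form a Poisson process with intensity $\nu_k=\sum_lM_{kl}\beta_l$. Define $\beta'_l$ and $\nu'_k$ in the same way. The hypothesis gives
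$$\sum_k\pi_k\,\mathrm{Poi}(\nu_k)=\sum_{k'}\pi'_{k'}\,\mathrm{Poi}(\nu'_{k'}).\tag{3}$$

Poisson laws with distinct finite intensities are linearly independent. To see this, choose $0\le g\le1$ whose integrals under the finitely many intensities are distinct. For $s\in[0,1]$, the product of $1-sg$ over the points has expectation $e^{-s\nu(g)}$, and these functions of $s$ are linearly independent.

The $\nu'_{k'}$ are distinct, because the top mark has integral $F'_{k'}\Theta'$ and $\mathcal M'$ is separated. By (3), each $\nu_k$ equals exactly one $\nu'_{\kappa(k)}$, and $\pi'=Z^T\pi$.

In $(T',U')$, the top mark equals the sum of the marks on the edges from $j$ to its children, times $\Theta'^{-1}$. By equality in law, the same holds in $(T,U\Gamma)$. Therefore $\beta_l$ and $\beta'_{l'}$ are the images of $\mathrm{Poi}(\nu_l)$ and $\mathrm{Poi}(\nu'_{l'})$ under one injective map. It follows that $\beta_l=\beta'_{\kappa(l)}$, and that the $\beta'_{l'}$ are linearly independent.

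Comparing mean top marks gives $F_l\Gamma=F'_{\kappa(l)}$. Comparing the coefficients of the $\beta'_{l'}$ in $\nu_k=\nu'_{\kappa(k)}$ gives $MZ=ZM'$. □

**Construction of $\varphi_P$.** By martingale convergence, the posterior of $x_o$ given $(T,U)$ is an $L^1$ limit of functions of finite marked balls. Approximate one of these by a bounded continuous function $\Phi$ that vanishes outside finitely many shapes of ball. Put $\varphi_P=\arg\max_k(\Phi_k+c_k)$. Each difference $\Phi_k-\Phi_l$ has countably many atoms, so small constants $c_k$ can be chosen for which ties have probability zero. The rule is then almost surely continuous, and its error is as close to $e$ as desired. □

**Proof of Theorem 2.** Suppose the theorem fails. For each $\ell$, take $\eta=1/\ell$, $J=\ell$, and a value $\gamma\le\eta$ for which no $R,\varepsilon$ work. Choose $R,\varepsilon$ from Proposition 3, for both models, with $\zeta=\gamma^2$. This gives a sequence of counterexamples $(G,x,x')$. Limits below are taken as $\ell\to\infty$.

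*The scores lie near the columns of $V$.* Let $u$ be a column of $U_x$ or $U_{x'}$, and let $\mu\in S$ be within $\gamma$ of its eigenvalue. Then $\|(B-\mu I)u\|^2=O(\gamma^2n)$. Proposition 4 gives
$$\|U_x-VO_x\|^2=o(n),\qquad\|U_{x'}-VO_{x'}\|^2=o(n),\tag{4}$$
where $O_x=V^TU_x/n$ and $O_{x'}=V^TU_{x'}/n$ are bounded.

*The algorithm finds the right law.* Round $O_x$ to the grid. By (4) and (L2), the objective in step 2 tends to 0 at this grid point. It therefore tends to 0 at the minimizer $O$, and $(G,\hat U)$ converges locally to $(T,U)$.

The matrix $\langle U^TU\rangle$ is positive definite. Indeed, by Jensen's inequality it dominates $\sum_{k,l}\pi_kM_{kl}F_l^TF_l$. Since $O^TO=\hat U^T\hat U/n$, Fatou's lemma shows that $O^{-1}$ is bounded.

*The competitor is a lumping.* By (4), $\|U_{x'}-\hat U\,O^{-1}O_{x'}\|^2=o(n)$. Pass to a subsequence along which $O^{-1}O_{x'}\to\Gamma$. Then $(G,U_{x'})$ converges to $(T,U\Gamma)$. By Proposition 3 it also converges to $(T',U')$. Proposition 5 now gives a lumping $P$ with $\mathcal M'=\mathcal M_P$ up to names, and $F\Gamma=ZF'$.

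*The distance.* Rename the clusters of $x'$, and change the eigenvector basis, so that $F'=F_P$. This changes no distance, and multiplies $U_{x'}$ and $\Gamma$ on the right by one fixed matrix. Now $\Gamma=\Gamma_P$. Hence $(G,x',\hat U\Gamma_P)$ converges locally to $(T',x',U')$.

Since $\varphi_P$ is almost surely continuous, for each permutation $\sigma$ of the labels,
$$\tfrac1n\#\{i:\sigma(y_P(i))\ne x'_i\}\ \longrightarrow\ \mathbb P\big(\sigma(\varphi_P(T',o,U'))\ne x'_o\big).$$
The right side is at least $e(\mathcal M')$ for every $\sigma$, by the definition of $e$. It is at most $e(\mathcal M')+\delta/2$ for the identity. So both conclusions hold for large $\ell$ in the subsequence, a contradiction.

If $K'=K$, the only possible $P$ is the partition into singletons. □

**Proof of Theorem 6.** We first work on the tree, conditionally on $T$. The law in step 2 of the round is the conditional law of $x_i$ given all other labels. The selected set $A$ is an independent set, and is chosen independently of the labels. Given $A$, a round therefore acts on $L^2$ functions of $x$ as the conditional expectation $W_A$ given the labels outside $A$.

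Thus a round preserves the law of $x$, and its operator $W=\mathbb E_AW_A$ is a positive semidefinite contraction. Its powers converge strongly to the projection onto its fixed space. A function is fixed exactly when $W_Ag=g$ for almost every $A$.

Every node lies in $A$ with positive probability, and all single-node conditional probabilities are positive. So a fixed function is almost surely unchanged when finitely many labels are altered. For every $L$, it is therefore a function of the labels at distance at least $L$.

Let $q_k=\lim_tW^t\mathbf 1\{x_o=k\}$, and let $k^*$ be the smallest maximizer of $q_k$. The indicators $\mathbf 1\{k^*=k\}$ are also fixed. Hence
$$\mathbb E\max_kq_k=\sum_k\mathbb E\big[q_k\mathbf 1\{k^*=k\}\big]=\mathbb P(x_o=k^*)\le1-e_*.$$
Choose $t$ with $\mathbb E\max_kW^t\mathbf 1\{x_o=k\}\le1-e_*+\delta/2$.

If no $R',\varepsilon'$ work for this $t$, there is a sequence of counterexamples $(G,x,y)$ in which $(G,x)$ converges locally to $(T,x)$. The law of $x'_i$ given $x$ is a local function of $(G,x)$. The expected agreement of $x'$ with any renaming of $y$ is therefore at most
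$$\tfrac1n\sum_i\max_k\mathbb P(x'_i=k)\le1-e_*+\delta/2+o(1).$$
Rounds preserve the tree law, so the expected frequency of each labeled ball under $x'$ tends to its tree probability. By (L3), these frequencies and the $K!$ agreements concentrate. On a countable set, pointwise convergence of probability laws implies convergence in total variation. So both conclusions hold with probability tending to 1, a contradiction. □

**Proof of Corollary 7.** For $\mu^2\le d$ the root label cannot be reconstructed from distant labels, that is, $e_*=\frac12$ [7, 15]. Part 1 follows from Theorem 6, since $\mathrm{dist}\le\frac12$ always.

Let $\mu^2>d$. Theorems 2 and 6 place the radius between $e_*-\delta$ and $e+\delta$. It remains to show that $e=e_*<\frac12$.

We use [22, Theorem 4]. For Poisson$(d)$ offspring and crossover probability in $(0,1)$, the belief propagation recursion on laws of log-likelihood ratios has at most one nontrivial symmetric fixed point. Moreover, the iterates of any nontrivial symmetric law converge to that fixed point when it exists.

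Observing $(T,U)$ is the same as observing the marked subtrees at the children of $o$, because $BU=U\Theta$ determines the remaining marks. These subtrees are independent given the children's labels. So the log-likelihood ratio of $(T,U)$ is a fixed point. It is symmetric, because swapping the two labels changes the sign of the second score. It is nontrivial, because that score has opposite nonzero means under the two labels. Thus $e<\frac12$. The iterates started from perfect observations converge to this same fixed point, so $e_*=e$.

For $K\ge3$, the observation $(T,U)$ is in the same way a nontrivial fixed channel, symmetric under all permutations of the labels. Under the stated condition, [8, Theorem 1] says that the iterates of any such channel have the same limit as those of the identity channel. Again $e=e_*$. □

**Proof of Proposition 8.** Let $u',\psi'$ be computed from $x'$. Both $u$ and $u'$ have entries bounded by $b$. The average of a local function with values in $[0,c]$ differs by at most $c\varepsilon$ between $x$ and $x'$. Grouping terms as in Proposition 3 and applying Proposition 4, we find that $u$ and $u'$ are within squared distance $\beta n$ of one line. Also $|\|u\|^2-\|u'\|^2|\le\varepsilon\Delta b^2n$.

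The squared components of $u,u'$ along this line therefore differ by at most $(\beta+\varepsilon\Delta b^2)n$. So for one sign $\sigma$,
$$\|u'-\sigma u\|^2\le(5\beta+\varepsilon\Delta b^2)n.$$
At most $D\|u'-\sigma u\|^2/t^2$ nodes of degree at most $D$ have $|\psi'_i-\sigma\psi_i|>t$. Any other node with $\deg i\le D$ and $x'_i\psi'_i>t$ has $x'_i=\sigma\,\mathrm{sign}\,\psi_i$. The fraction of nodes with $\deg i>D$ or $x'_i\psi'_i\le t$ exceeds the corresponding fraction for $x$ by at most $\varepsilon$. □

### Two lemmas for Theorem 9

Fix $\mu$ with $\mu^2>d>1$. Split $G$ by putting each edge in $G_2$ independently with probability $\tau$, and in $G_1$ otherwise. Let $\theta_{ij}=\mathbf 1\{ij\in G_1\}/(1-\tau)$. For a vector $X$ on the directed edges and an integer $a\ge1$, define
$$\hat u^0=X,\qquad\hat u^{b+1}(i\to j)=\frac1\mu\sum_{l\sim j,\,l\ne i}\theta_{jl}\,\hat u^b(j\to l),\qquad\hat\psi_j=\frac1\mu\sum_{l\sim j}\theta_{jl}\,\hat u^{a-1}(j\to l).$$
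The vector $\hat\psi$ depends only on $G_1$ and on the restriction of $X$ to $G_1$. If $ij\in G_2$, then $\hat\psi_j=\hat u^a(i\to j)$.

Call $X$ *$s$-short* if $sX$ has integer entries on $G_1$ whose absolute values sum to at most $\sqrt s\,n$.

**Lemma 10 (Hold-out).** *For $\tau,\zeta\in(0,1)$ there is $s_0>0$ with the following property. Fix $s\le s_0$, any $a$, and any $g:([K]\times\mathbb R)^2\to[-1,1]$. With probability tending to 1 over the SBM and the split, every $s$-short $X$ satisfies*
$$\Big|\frac1{\tau n}\sum_{(i,j):\,ij\in G_2}g(x_i,\hat\psi_i;x_j,\hat\psi_j)-\frac1{n^2}\sum_{i,j}Q_{x_ix_j}\,g(x_i,\hat\psi_i;x_j,\hat\psi_j)\Big|\le\zeta.\tag{5}$$

*Proof.* Condition on $x$ and $G_1$. With probability tending to 1, $G_1$ has $N\le Cn$ directed edges. The remaining pairs belong to $G_2$ independently, with probabilities $\tau Q_{x_ix_j}/n+O(n^{-2})$.

For fixed $X$, the first sum in (5) has bounded independent terms, indexed by unordered pairs, and variance $O(\tau n)$. After normalization, its mean is the second expression plus $O(1/n)$. By Bernstein's inequality, (5) fails with probability at most $2e^{-c\tau\zeta^2n}$, where $c$ does not depend on $a$ or $g$.

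With $k=\lceil\sqrt s\,n\rceil$, there are at most $2^k\binom{N+k}{k}\le e^{H(s)n}$ short vectors on $G_1$, where $H(s)\to0$ as $s\to0$. Choose $s_0$ so that $H(s)<c\tau\zeta^2/2$ for $s\le s_0$, and take a union bound. □

Fix a countable class of bounded Lipschitz functions $g$ that determines finite measures. Call a deterministic sequence $(G_n,x_n)$ *typical* if:

- it converges locally to $(T,x)$;
- $\sum_i(\deg i)^{10}=O(n)$;
- for all rational $\tau,\zeta$ and $s\le s_0$, all $a$, and all $g$ in the class, the conclusion of Lemma 10 holds with probability tending to 1 over the split alone.

Typicality follows from eventually satisfying each of countably many conditions. Each of these holds under the SBM with probability tending to 1. For the third item, apply Markov's inequality to the conditional failure probability.

**Lemma 11 (Decoupling).** *Let $(G_n,x_n)$ be typical, and let $\|u_n\|_4^4=O(n)$ and $\|(B-\mu I)u_n\|^2=o(n)$. Let $(T,x,u)$ be a subsequential local limit, and put $\psi_o=\mu^{-1}\sum_{j\sim o}u(o\to j)$. For every integrable $g$,*
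$$\mathbb E\sum_{j\sim o}g\big(x_o,u(j\to o);x_j,u(o\to j)\big)=\mathbb E\,Q_{x_ox_{o'}}\,g(x_o,\psi_o;x_{o'},\psi_{o'}),\tag{6}$$
*where $o'$ is the root of an independent copy.*

*Proof.* In the limit, $Bu=\mu u$ and $\langle u^4\rangle<\infty$. Both sides of (6) are integrals against finite measures, so it suffices to treat $g$ in the countable class.

Take $\tau$ so small that $\vartheta=(1-\tau)\mu^2>d$. On each directed edge $f$, put $X(f)=s^{-1}\lfloor su(f)+\omega_f\rfloor$, with independent $\omega_f$ uniform on $[0,1]$. Given $u$,
$$\mathbb EX=u,\qquad\mathbb E|X|=|u|,\qquad\mathrm{Var}\,X\le|u|/s.$$
By Markov's inequality, on $G_n$ the vector $X$ is $s$-short with probability at least $1-C\sqrt s$. Take $s\le s_0$ small enough that this is at least $\frac12$.

By (L3) and the bound on the degrees, the two expressions in (5) converge in probability to constants. The first constant is the left side of (6) with $\hat u^a$ in place of $u$. This uses the fact that, on a tree, $\hat u^a(o\to j)$ and $\hat u^a(j\to o)$ do not depend on whether $oj$ is held out. The second constant is the right side of (6) with $\hat\psi$ in place of $\psi$. Since (5) holds with probability at least $\frac12-o(1)$, the constants differ by at most $\zeta$.

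It remains to remove the hats. Condition on $(T,x,u)$. Then $\hat u^b$ has mean $u$, and different subtrees contribute independently. Therefore
$$\mathrm{Var}\,\hat u^{b+1}=\vartheta^{-1}B\big(\mathrm{Var}\,\hat u^b+\tau u^2\big),$$
and so
$$\mathrm{Var}\,\hat u^a=\tau\sum_{b=1}^a\vartheta^{-b}B^b(u^2)+\vartheta^{-a}B^a(\mathrm{Var}\,X).$$
For $h\ge0$, mass transport gives $\langle B^bh\rangle=\langle hN_b\rangle$, where $N_b$ counts the nodes at distance $b$ behind the tail of the edge. By Cauchy–Schwarz and Proposition 1, this is at most $Cd^b\langle h^2\rangle^{1/2}$. Hence
$$\langle(\hat u^a-u)^2\rangle\le C\big(\tau+s^{-1}(d/\vartheta)^a\big),$$
with $C$ uniform for small $\tau$. The same recursion at the root gives the same bound for $\mathbb E(\hat\psi_o-\psi_o)^2$.

The value of $s$ was chosen independently of $a$. Let $a\to\infty$, and then $\tau,\zeta\to0$. Since $g$ is Lipschitz, (6) follows. □

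**Proof of Theorem 9.** Part 1 follows from local convergence of the SBM and (L2). Indeed, edits alter only those balls that contain an endpoint of an edited edge. We prove part 2.

*Step 1: a sequence of counterexamples.* Let $U_\ell$ be the score matrix of the planted clustering in $G$, from Proposition 3 with $\zeta=1/\ell$. Transfer vectors between $G$ and an edited graph $\tilde G$ by keeping the common entries and filling in zeros. Let $\Pi$ project onto the transferred columns of $U_\ell$.

Say that $\ell$ *works at* $\mu$ if, with probability tending to 1, every $\tilde G$ within $n/\ell$ edits admits $\Lambda_\mu$ with $\|\Lambda_\mu\|\le\eta\sqrt n$ satisfying (2), for this $\Pi$ and $\gamma=1/\ell$. If some $\ell$ works at every $\mu\in\mathcal I$, we are done, since $S$ is finite and decreasing $\gamma$ preserves (2).

Otherwise each $\ell$ fails at some $\mu_\ell$. Pass to a subsequence with $\mu_\ell\to\mu\in\mathcal I$. For each $\ell$, the failure probability is bounded away from zero for infinitely many $n$. So we can choose a large $n$ and a failing outcome that also meets the hypothesis of Proposition 3 and the first $\ell$ conditions of typicality for $\mu$. The resulting sequence is typical.

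*Step 2: a failure produces a vector.* On $\tilde G$, put $H=(B-\mu_\ell I)^T(B-\mu_\ell I)$ and $Y=I-\Pi-\ell H$. No diagonal $\Lambda$ with $\|\Lambda\|\le\eta\sqrt n$ satisfies $\Lambda\succeq Y$. By the minimax theorem, there is $\Sigma\succeq0$ with
$$\mathrm{tr}(\Sigma Y)>\eta\sqrt n\,\|\mathrm{diag}\,\Sigma\|.$$
Scale $\Sigma$ so that $\|\mathrm{diag}\,\Sigma\|=\sqrt n$. As $\tilde G$ has $O(n)$ edges, $\mathrm{tr}\,\Sigma=O(n)$. Hence $\mathrm{tr}(\Sigma(I-\Pi))\ge\eta n$ and $\mathrm{tr}(\Sigma H)=O(n/\ell)$.

Draw $u\sim N(0,\Sigma)$, so that $\mathbb E\|u\|_4^4=3n$. The second moment of $\|(I-\Pi)u\|^2$ is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $\eta n/2$ with probability at least $1/12$. By Markov's inequality, each of $\|u\|_4^4$ and $u^THu$ exceeds 50 times its mean with probability at most $1/50$. So some $u$ satisfies
$$\|u\|_4^4=O(n),\qquad\|(B-\mu I)u\|^2=o(n),\qquad\|(I-\Pi)u\|^2\ge\eta n/2.\tag{7}$$

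*Step 3: undoing the edits.* Transfer $u$ to $G$. By Cauchy–Schwarz, the $o(n)$ added edges carry squared norm $o(n)$. The residual $(B-\mu I)u$ changes only on edges whose head lies in the set $A$ of endpoints of edited edges. On these edges, its squared norm in $G$ is at most
$$C\,\|u\|_4^2\Big(\sum_{j\in A}(\deg j)^5\Big)^{1/2}=o(n),$$
because $|A|=o(n)$ and $\sum_j(\deg j)^{10}=O(n)$. So the first two bounds in (7) hold in $G$.

*Step 4: the vector is a planted score.* Take a joint subsequential limit $(T,x,u,U)$. Put $\alpha_k=\mathbb E[\psi_o\mid x_o=k]$ and $v_k=\mathbb E[\psi_o^2\mid x_o=k]$. The equation $Bu=\mu u$ gives $\mu\psi_o=\mu u(j\to o)+u(o\to j)$ for each $j\sim o$. Therefore
$$\mu\psi_o=\sum_{j\sim o}u(o\to j),\qquad\mu^2\psi_o^2=\sum_{j\sim o}\big(\mu\,u(o\to j)\,u(j\to o)+u(o\to j)^2\big).$$
Multiply by $\mathbf 1\{x_o=k\}$ and apply (6). This gives
$$\mu\alpha=M\alpha,\qquad\mu^2v_k=\mu\,\alpha_k(M\alpha)_k+(Mv)_k.\tag{8}$$

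By the first equation, $\alpha=Fw$ for a vector $w$ supported on the columns with eigenvalue $\mu$. If $\mu$ is not an eigenvalue of $M$, then $w=0$.

The vectors $u-U_\ell w$ also satisfy the hypotheses of Lemma 11, and by Proposition 1 their limit has class means $\alpha-Fw=0$. For this limit, (8) reads $\mu^2v=Mv$. Since $\mu^2$ exceeds the spectral radius $d$ of $M$, we get $v=0$. Then (6) gives $\langle(u-Uw)^2\rangle=0$.

The bounds on the fourth powers and on the degrees give uniform integrability, so $\|u-U_\ell w\|^2=o(n)$. By Step 3 the same holds in $\tilde G$. This contradicts the last inequality in (7). □
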